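# A Simpler Picture of Total Variation Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind deconvolution one must infer both a signal and a blur from their convolution. Perrone and Favaro explained the success of total variation algorithms by a theorem on blurred zero-mean steps: if the constraints on the blur are delayed, two minimization steps return the true blur. Their argument uses the taut string method and three separate cases. We replace it with one inequality and one orthogonality check, which give the output of the algorithm in closed form for blurs of any length. The formula shows that the theorem is false as printed. It also proves the conclusion in the cases where it holds, under conditions that are necessary and sufficient. The companion theorem, on the failure of exact alternating minimization, follows in full.

---

Total variation blind deconvolution is usually solved by updating the signal and the blur in turn [4]. This works in practice, although the energy can prefer the blurry input to the sharp signal [5]. Perrone and Favaro [1] traced the discrepancy to the way the blur is normalized. Their Theorem 4.4 says that, on a blurred step, exact alternating minimization (AM) keeps the trivial blur. Their main result, Theorem 4.5, says that on a zero-mean step a projected variant (PAM) finds the true blur, up to a shift, in two steps.

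We give a short analysis of both algorithms that relies on no outside result. Firstly, we solve the signal step using only the fact that two averages of a signal differ by at most its total variation. Secondly, we write down the solution of the blur step and check its normal equations.

One qualification is needed. **Theorem 4.5 of [1] cannot be proved as printed, because it has counterexamples** (Section 4.4). We prove instead an exact formula for the output of PAM. It covers every step, blur and regularization parameter allowed in that theorem, and so decides when the conclusion is true. In particular, the conclusion holds throughout once the mean of the step is replaced by a suitable weighted mean.

## 1 Blur Model and Priors

A *blur* is a nonnegative kernel whose entries sum to one. We observe $f=k_0*u_0$ on the integer interval $\mathcal F=[-L_1+1,L_2-1]$, where $k_0$ is a blur,

$$
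(k*u)[x]=\sum_y k[y]\,u[x-y],\qquad
u_0[x]=\begin{cases}U_1&x<0\\ U_2&x\ge 0,\end{cases}
$$

and $D=U_2-U_1>0$. The prior is the total variation $J(u)=\sum_x|u[x+1]-u[x]|$, summed over the domain of $u$ [6].

In [1] one has $L_1,L_2\ge3$ and

$$
(k_0[-1],k_0[0],k_0[1])=(\delta_1,\;1-\delta_1-\delta_2,\;\delta_2).
$$

We call this the *three-tap model*. The taps are ordered so that $f$ agrees with eq. (18) of [1].

## 2 Prior work

The idea that delayed normalization makes up for the contrast lost in denoising is due to Perrone and Favaro, and we keep it. They developed it for circular convolution in [2] and for free boundaries in [1], where the denoising step is solved with the taut string method [7]. All our references and corrections concern the arXiv text [1]. We have not compared it with the journal version [3].

The form of the denoised signal is not new. Strong and Chan [8] computed the loss of contrast at steps. Dal Maso *et al.* [9] showed that monotone data are truncated at two levels, and Cristoferi [10] treated piecewise constant data. Certifying a minimizer through its residual is standard convex duality, as in Chambolle [11] and Condat [12]. Our Proposition 4.1 is an elementary instance of that method.

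To our knowledge, the formula in Theorem 4.3, the resulting recovery criteria and the counterexamples are new.

## 3 Problem Formulation

Norms $\|\cdot\|$, inner products and means (written with a bar) are taken over $\mathcal F$, and $N=|\mathcal F|$. The unknown kernel is supported on an integer interval $W$ containing $0$, called the *window*. The unknown signal is defined on $\mathcal F-W$, so no boundary condition is imposed. We write $e_y$ for the unit impulse at $y$, and $\delta=e_0$.

Both algorithms start from $k=\delta$ and update $u$ by minimizing $\frac12\|k*u-f\|^2+\lambda J(u)$. The first step is therefore

$$
\hat u=\arg\min_u E(u),\qquad E(u)=\tfrac12\|u-f\|^2+\lambda J(u). \tag{1}
$$

In the second step, AM minimizes $\|k*\hat u-f\|^2$ over blurs on $W$. PAM minimizes the same cost over all real kernels on $W$. From the minimizer $\hat k$ it *returns*

$$
\max\{\hat k,0\}\,/\,\|\max\{\hat k,0\}\|_1 .
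$$

### 3.1 Shifts and Windows

Let $u_j[x]=u_0[x-j]$ and $k_j[y]=k_0[y+j]$, so that $f=k_j*u_j$. Fix an interval $[\ell,r]$ that contains the support of $k_0$, with

$$
r-\ell\ge2,\qquad [\ell-1,r]\subseteq\mathcal F .
$$

In the three-tap model $[\ell,r]=[-1,1]$ is always allowed. From now on $j\in[\ell,r]$.

PAM can return $k_j$ only if the window contains its support. When the denoised signal jumps at $j$, we therefore run PAM with $W=[\ell-j,r-j]$. The proof in [1] shifts the kernel in the same way. We call the window *tight* if $k_0>0$ on all of $[\ell,r]$, and *padded* if $k_0[\ell]=k_0[r]=0$.

## 4 Analysis of Total Variation Blind Deconvolution

Section 4.1 solves problem (1). Sections 4.2 and 4.3 use the solution to compute the second step of AM and of PAM. Section 4.4 gives the counterexamples, and Section 4.5 explains what remains of the zero-mean hypothesis.

### 4.1 Analysis of 1D Total Variation Denoising

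Split $\mathcal F$ into $A=\{x<j\}$ and $B=\{x\ge j\}$. Let $m,n$ be the sizes of these sets, and let $S_A,S_B$ be the sums of $f$ over them. Define

$$
a=\frac{S_A+\lambda}{m},\qquad b=\frac{S_B-\lambda}{n},\qquad
\Lambda_j=\Big\{\lambda>0:\ \max_A f\le a<b\le\min_B f\Big\}. \tag{2}
$$

**Proposition 4.1.** *For any data $f$ and any $\lambda\in\Lambda_j$, the unique solution of (1) is $\hat u[x]=a$ for $x<j$ and $\hat u[x]=b$ for $x\ge j$.*

*Proof.* See Section A.1. ∎

Our $f$ is nondecreasing, so the inequalities in (2) read $\lambda_{\min}\le\lambda<\lambda_{\max}$, where

$$
\lambda_{\min}=\max\{mf[j-1]-S_A,\ S_B-nf[j]\},\qquad \lambda_{\max}=\frac{mS_B-nS_A}{N}.
$$

In the three-tap model, substituting $m=L_1-1+j$ and $n=L_2-j$ gives the following values.

| $j$ | $\lambda_{\min}/D$ | $N\lambda_{\max}/D$ |
|---|---|---|
| $-1$ | $L_2-L_2\delta_1-\delta_2$ | $(L_1-2)(L_2+\delta_1-\delta_2)$ |
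| $0$ | $\max\{(L_1-2)\delta_1,\,(L_2-1)\delta_2\}$ | $(L_1-1)(L_2-\delta_2)-L_2\delta_1$ |
| $1$ | $(L_1-1)(1-\delta_2)-\delta_1$ | $(L_2-1)(L_1-1-\delta_1+\delta_2)$ |

These are the three ranges in Table 1 of [1]. (They include $\lambda=0$ only when $k_0$ is an impulse. Problem (1) then leaves the unobserved samples free, and both theorems below hold if these are filled in by constant extension.)

We will use two identities. The first expresses $\hat u$ through the true step:

$$
\hat u=\alpha u_j+\beta,\qquad \alpha=\frac{b-a}{D}>0,\qquad \beta=\frac{aU_2-bU_1}{D}. \tag{3}
$$

The second holds for every kernel $k$, because $\hat u$ has a single jump:

$$
(k*\hat u)[x]-(k*\hat u)[x-1]=(b-a)\,k[x-j]. \tag{4}
$$

From (2) we also have $U_1\le a<b\le U_2$ and $ma+nb=N\bar f$. Hence $f[j-1]\le a<\bar f<b\le f[j]$, and at most one of the sets $\Lambda_j$ is nonempty.

### 4.2 Analysis of the AM Algorithm

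The next statement contains Theorem 4.4 of [1].

**Theorem 4.2.** *Let $\lambda\in\Lambda_j$. For any window, every iteration of AM produces the pair $(\hat u,\delta)$.*

*Proof.* See Section A.2. ∎

### 4.3 Analysis of the PAM Algorithm

Let $p\ge1$ and $q\ge1$ count the points of $\mathcal F$ with $x<\ell$ and with $x\ge r$, respectively.

**Theorem 4.3.** *Let $\lambda\in\Lambda_j$. The blur step of PAM has the unique solution*

$$
\hat k=\frac{k_j-\beta h}{\alpha},\qquad h=\frac{qb\,e_{\ell-j}+pa\,e_{r-j}}{pa^2+qb^2}. \tag{5}
$$

*Consequently:*

1. *If $\beta=0$, PAM returns the shifted true blur $k_j$ after two steps.*
2. *If $\beta\ne0$ and the window is tight, PAM returns no shift of $k_0$.*
3. *If $\beta\ne0$ and the window is padded, PAM returns $k_j$ when $ab\ge0$, and no shift of $k_0$ when $ab<0$.*

*Proof.* See Section A.3. ∎

Part 1 is the corrected form of Theorem 4.5 of [1]. Its hypothesis says that a weighted mean of the step vanishes:

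$$
(U_2-b)\,U_1+(a-U_1)\,U_2=0. \tag{6}
$$

The two weights are positive, and they do not change when a constant is added to $u_0$. Like the zero-mean hypothesis, (6) therefore fixes only the vertical offset of the step. It places no restriction on the lengths, the contrast, the blur or $\lambda\in\Lambda_j$. By part 2, no other offset works with a tight window.

### 4.4 Counterexamples

**Example 1.** Take $L_1=4$, $L_2=3$, $U_1=-5$, $U_2=5$ and $k_0=(4,5,1)/10$. The step has zero mean both on its domain $[-4,3]$ and on $\mathcal F=[-3,2]$. The data are

$$
f=(-5,-5,-1,4,5,5).
$$

The only nonempty range is $\Lambda_0=[8,12.5)$, on which $a=(\lambda-11)/3$, $b=(14-\lambda)/3$ and $\beta=1/2$. By part 2 of Theorem 4.3, PAM with three taps fails for every admissible $\lambda$.

This can be checked by hand. At $\lambda=8$ we have $(a,b)=(-1,2)$, and the kernel $(2,5,2)/3$ leaves the residual $(2,2,0,0,1,1)$. The three translates of $\hat u$ have the form $(-1,-1,\cdot,\cdot,2,2)$, so they are orthogonal to this residual. PAM thus returns $(2,5,2)/9$, which is not a shift of $(4,5,1)/10$.

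**Example 2.** One might read the theorem more generously, allowing a padded window and asking only for one successful $\lambda$. It still fails. Take $L_1=L_2=4$, $U_1=-5$, $U_2=4$ and $k_0=(1,6,2)/9$. The step has zero mean on $[-4,4]$, and

$$
f=(-5,-5,-4,2,4,4,4)
$$

has zero mean as well. Here $\Lambda_0=[6,14)$ and $(a,b)=(-4c,3c)$ with $c=(14-\lambda)/12>0$. So $\beta=-c/9\neq0$ and $ab<0$, and part 3 applies for every admissible $\lambda$.

The proof in [1] infers from the zero mean of $u_0$ that $\hat u$ is a multiple of $u_j$. This step is invalid, because with free boundaries neither blurring nor shifting preserves the mean.

### 4.5 Discussion

Theorem 4.3 can be translated into conditions on ordinary means.

**Corollary 4.4.** *Suppose that $\Lambda_j$ is nonempty.*

1. *If $\bar f=\bar u_j=0$, PAM returns $k_j$ for every $\lambda\in\Lambda_j$.*
2. *Otherwise, with a tight window, it does so for at most one $\lambda\in\Lambda_j$.*
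3. *With a padded window, it does so for every $\lambda\in\Lambda_j$ if $U_1\ge0$, for every $\lambda\in\Lambda_j$ close enough to $\lambda_{\max}$ if $\bar f\ne0$, and for none if $\bar f=0\ne\bar u_j$.*

*Proof.* See Section A.4. ∎

In the three-tap model $N(\bar f-\bar u_j)=D(\delta_1-\delta_2+j)$. For three positive taps, part 1 is thus the case $j=0$, $\delta_1=\delta_2$, $\bar u_0=0$. Part 3 shows that nonnegative signals need no condition on the mean, provided that the window has a spare tap at each end. The error in (5) falls on those taps, and the positivity projection removes it.

Under the unchanged hypotheses of [1], the conclusion holds approximately.

**Corollary 4.5.** *In the three-tap model, let $[\ell,r]=[-1,1]$, let $u_0$ have zero mean on $[-L_1,L_2]$, and let $\lambda\in\Lambda_j$. Put $\kappa=\max\{p/q,q/p\}$ and $\varepsilon=4\kappa/(\alpha N)$. If $\varepsilon<1$, the blur returned by PAM is within $2\varepsilon$ of $k_j$ in the norm $\|\cdot\|_1$.*

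*Proof.* See Section A.5. ∎

Our counterexamples do not concern the circular model used in [2], where blurring does preserve the mean. Consider there a zero-mean step with at least three samples at each level, a three-tap blur and $\lambda\in\Lambda_0$. By Proposition 4.1, $\hat u$ is a zero-mean step with its jump at $0$, so $\hat u=\alpha u_0$. The kernel $k_0/\alpha$ fits the data exactly, and (4) at $x=-1,0,1$ shows that no other three-tap kernel does. PAM therefore returns $k_0$.

## 5 Conclusions

On a blurred step, the first iteration of AM and of PAM can be computed without the taut string method and without separating the jump positions. Denoising changes both the scale and the offset of the step. Delayed normalization undoes the change of scale, as Perrone and Favaro observed. The change of offset perturbs only the two end taps of the kernel, and recovery is exact when this perturbation vanishes or is clipped away. These results concern one noise-free edge in one dimension, and we make no claim about later PAM iterations.

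## Appendix A

### A.1 Proof of Proposition 4.1

Let $\hat u$ be the stated step, and let $g=f-\hat u$ on $\mathcal F$. By (2), $-g/\lambda$ is a probability vector on $A$ and $g/\lambda$ is a probability vector on $B$. So $\langle g,u\rangle/\lambda$ is a difference of two averages of $u$, and

$$
\langle g,u\rangle\le\lambda(\max u-\min u)\le\lambda J(u),
$$

with equality throughout for $u=\hat u$. Expanding the square now gives

$$
E(u)-E(\hat u)=\tfrac12\|u-\hat u\|^2+\big(\lambda J(u)-\langle g,u\rangle\big)\ge\tfrac12\|u-\hat u\|^2 .
$$

Hence $\hat u$ is a minimizer, and every minimizer equals it on $\mathcal F$. Outside $\mathcal F$, any extension other than the constant one increases $J$. ∎

### A.2 Proof of Theorem 4.2

If $k$ is a blur, all values of $k*\hat u$ lie between $a$ and $b$. By (2), the unique number in this range nearest to $f[x]$ is $\hat u[x]$. So $\delta$ is optimal, and every optimal blur satisfies $k*\hat u=\hat u$ on $\mathcal F$. Then (4) at $x=j$ gives $k[0]=1$, that is, $k=\delta$. Each later iteration repeats the first. ∎

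### A.3 Proof of Theorem 4.3

By (4) for $x\in[\ell,r]$, a kernel $k$ on $W$ is determined by $k*\hat u$. The least squares solution is therefore unique. It suffices to show that the residual of the kernel (5) is orthogonal to each translate $\hat u[\cdot-y]$ with $y\in W$.

By (3), $k_j*\hat u=\alpha f+\beta$, so this residual is $\frac\beta\alpha(1-h*\hat u)$. If $\beta=0$ it vanishes and there is nothing to check. In general, with $Q=pa^2+qb^2>0$,

$$
1-(h*\hat u)[x]=\frac{b-a}{Q}\cdot
\begin{cases}
qb & x<\ell\\
0 & \ell\le x<r\\
-pa & x\ge r.
\end{cases}
$$

Each translate equals $a$ at the $p$ points with $x<\ell$ and $b$ at the $q$ points with $x\ge r$. Its inner product with the residual is thus a multiple of $pa\cdot qb-qb\cdot pa=0$. This proves (5).

The three consequences can now be read off.

1. If $\beta=0$, then $\hat k=k_j/\alpha\ge0$, and normalization gives $k_j$.
2. The only shift of $k_0$ that fits in a tight window is $k_j$. If PAM returns it, no tap was clipped, so $k_j-\beta h=tk_j$ for some $t$. An interior tap gives $t=1$. Since $h\neq0$, this forces $\beta=0$.
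3. In a padded window, $\alpha\hat k$ is $k_j$ with its two zero end taps replaced by $-\beta qb/Q$ and $-\beta pa/Q$. If $a\ge0$, then $aU_2\ge ab\ge bU_1$, so $\beta\ge0$. If $b\le0$, these inequalities are reversed and $\beta\le0$. In both cases the end taps are nonpositive and are clipped to zero. If $a<0<b$, one end tap is positive, so the output has more nonzero taps than $k_0$. ∎

### A.4 Proof of Corollary 4.4

Since $\hat u$ has mean $\bar f$, averaging (3) gives

$$
\beta=\bar f-\alpha\bar u_j. \tag{7}
$$

Part 1 follows from (7) and Theorem 4.3.

For part 2, note that $\alpha$ is strictly decreasing in $\lambda$. If (7) vanishes for two values of $\lambda$, then $\bar u_j=\bar f=0$.

For part 3, if $U_1\ge0$ then $0\le a<b$. If $\bar f\ne0$, then $ab>0$ near $\lambda_{\max}$, because $a$ and $b$ both tend to $\bar f$ there. If $\bar f=0\ne\bar u_j$, then $a<0<b$, and $\beta\ne0$ by (7). In each case Theorem 4.3 gives the claim. ∎

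### A.5 Proof of Corollary 4.5

The hypothesis reads $L_1U_1+(L_2+1)U_2=0$. For $i\in\{-1,0,1\}$ it gives

$$
N\bar u_i=-(1-i)U_1-(1+i)U_2 .
$$

These numbers lie in the real interval $I=[-2U_2,-2U_1]$, which contains $0$ and has length $2D$. The signal $f$ is a convex combination of the $u_i$, and $0<\alpha\le1$. Hence $N\bar f$ and $\alpha N\bar u_j$ lie in $I$, and (7) gives $|\beta|\le 2D/N$. Moreover,

$$
\|h\|_1\le\kappa\,\frac{|a|+|b|}{a^2+b^2}\le\frac{2\kappa}{|a|+|b|}\le\frac{2\kappa}{\alpha D}.
$$

By (5), $\|\alpha\hat k-k_j\|_1\le\varepsilon$. Since $k_j\ge0$, the same bound holds for $v=\max\{\alpha\hat k,0\}$, which is therefore nonzero. Normalizing $v$ moves it by $\big|1-\|v\|_1\big|\le\varepsilon$. ∎
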